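\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\par\medskip\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\Var}{\mathrm{Var}}
\begin{document}

\title{Efficient Semiparametric Local Projections at All Horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We derive the semiparametric efficiency bound for nonlinear impulse responses in the structural model of Gon\c{c}alves et al.\ (2026), and we construct an estimator that attains it. The bound decays geometrically with the horizon, whereas the asymptotic variance of their doubly robust local projection tends to a positive limit. Our estimator exploits both the Markov structure of the model and the independence of the shock from the past. It is asymptotically normal as an estimator of the entire infinite sequence of responses in the $\ell_1$ norm. This yields confidence bands that cover every horizon at once, and $\sqrt T$ inference on the long-run cumulative response. Additional nuisance functions must be estimated. When the regression functions are sufficiently smooth, however, the product rate condition can be dropped and all density ratios may be estimated at an arbitrarily slow polynomial rate.

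\medskip
JEL codes: C14, C22, C32

Keywords: impulse response, local projection, efficiency bound, Markov chain, double machine learning, simultaneous inference.
\end{abstract}

\section{Introduction}

Macroeconomists describe the propagation of a shock by its impulse response function, which they often estimate by fitting one regression per horizon. Gon\c{c}alves, Herrera, Kilian, Pesavento and Holban (2026), henceforth GHKPH, extend this local projection method to a general nonlinear structural model. Their main result, Theorem 5.1, shows that a cross-fitted doubly robust estimator, called DR-NLO, is $\sqrt T$-consistent and asymptotically normal at a fixed horizon $h$, with asymptotic variance $V_h$.

That theorem leaves open whether $V_h$ can be reduced, and it does not cover the response function as a whole. Both questions matter, because under geometric mixing the responses die out as $h$ grows while, as we show, $V_h$ does not.

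In this paper, we improve on the theorem in three ways. First, we compute the efficiency bound $V_h^*$ of the structural model and attain it. The difference $V_h-V_h^*$ is the sum of two explicit nonnegative terms, and $V_h^*/V_h$ tends to zero geometrically in $h$. Second, our limit theory holds jointly over all horizons $h=0,1,2,\ldots$ in the $\ell_1$ norm, and a multiplier bootstrap estimates the limit. No such limit exists for DR-NLO. Third, both conclusions survive without the product rate condition if the regression functions are sufficiently smooth.

The gains come from two restrictions that are part of the model but are not used by DR-NLO. The first is that the state is a Markov chain. A forecast error that occurs several periods after the impulse can therefore be weighted by a function of the current state, which is much less variable than the density ratio at the date of the impulse. The second is that the shock is independent of the state, which supplies infinitely many control variates. Using these restrictions has a cost. We rely on the lag length being sufficient, which the limit theorem of GHKPH does not, and we need convergence rates for more nuisance functions than they do.

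Our paper belongs to the literature on debiased estimation of impulse responses, which includes Ballinari and Wehrli (2025) and builds on Chernozhukov et al.\ (2022). The closest extension of GHKPH that we know of is Nikolaishvili (2026). He allows unbounded density ratios and obtains uniformity over shock sizes, but retains the variance $V_h$, a fixed finite set of horizons, and a product condition. We fix the shock size. Efficiency bounds for other time series targets are studied in the preprints arXiv:2612.30007 and arXiv:2612.33892.

Several of our tools come from earlier work. Weighting one-step errors by marginal density ratios is the double reinforcement learning idea of Kallus and Uehara (2020, 2022), who show that it is efficient for policy values in Markov decision processes with unrestricted transitions. The contribution of the stationary law to the bound is as in Greenwood and Wefelmeyer (1995). M\"uller et al.\ (2006) and Vianna (2026) exploit independent innovations when the transition is parametric, whereas here both structural equations are unknown. Approaching an efficiency bound with a growing number of moments follows Newey (1988), and our way of making those moments insensitive to first-stage error is related to Mackey et al.\ (2018). To remove the product condition we adapt the balancing weights of Hirshberg and Wager (2021), Viviano and Bradic (2021) and Gu et al.\ (2026). What we believe to be new is the bound for this structural model, its attainment, and the infinite-horizon limit theory.

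Section~\ref{sec:frame} sets out the model. Section~\ref{sec:bound} derives the bound, and Section~\ref{sec:est} presents the estimator and the main theorem. Section~\ref{sec:noprod} removes the product condition. Section~\ref{sec:ill} quantifies the gains in two examples, and Section~\ref{sec:con} concludes. All proofs are in Appendices~\ref{app:A}--\ref{app:C}.

\section{Framework}\label{sec:frame}

Let $z_t=(x_t,y_t)'$ and $\bz_t=(z_t',\ldots,z_{t-p+1}')'$ for a fixed $p\ge1$. We observe $\bz_0,z_1,\ldots,z_T$ from the model of GHKPH,
\begin{align}
x_t&=\phi(\bz_{t-1})+\varepsilon_{1t},\label{eq:x}\\
y_t&=\mu(x_t,\bz_{t-1},\varepsilon_{2t}).\label{eq:y}
\end{align}
The two shocks are i.i.d.\ over time, have mean zero, and are independent of each other and of $\mathcal F_{t-1}=\sigma(z_s:s<t)$. Thus $\bz_t$ is a Markov chain. The functions $\phi$ and $\mu$ and the laws of the shocks are unknown. The shock $\varepsilon_{1t}$ has an everywhere positive density $f$.

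Fix a shock size $\delta\ne0$. Write $\xi_t=(x_t,\bz_{t-1})$, $\xi_t^\delta=(x_t+\delta,\bz_{t-1})$ and
\[
\alpha_0(\xi_t)=f(\varepsilon_{1t}-\delta)/f(\varepsilon_{1t})-1 .
\]
The variables $\alpha_0(\xi_t)$ are i.i.d.\ with mean zero, and a change of variables gives
\begin{equation}\label{eq:riesz}
E[w(\xi_t^\delta)]=E[\{1+\alpha_0(\xi_t)\}w(\xi_t)]
\end{equation}
whenever either side is defined. We denote $L_r$ norms under the stationary law by $\|\cdot\|_r$. The positive constants $C$ and $c$ may change from line to line and never depend on $T$ or on the horizon.

\begin{assumption}\label{a:mix}
The process $\{z_t\}$ is a stationary solution of \eqref{eq:x}--\eqref{eq:y}, and its $\beta$-mixing coefficients satisfy $\beta(j)\le Ce^{-cj}$.
\end{assumption}

\begin{assumption}\label{a:mom}
(i) There are finite $q_1,q_2$ with $1/\nu\equiv1/q_1+1/q_2<1/2$ such that $y_t$ has a finite moment of order greater than $q_1$ and $\alpha_0(\xi_t)$ has one of order greater than $q_2$.

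(ii) The map $a\mapsto f(\varepsilon_{1t}-a)/f(\varepsilon_{1t})$ is differentiable at $a=0$ in $L_r$ for every finite $r$. Its derivative is denoted by $\lambda_t$.
\end{assumption}

Assumption~\ref{a:mix} is the dependence condition of GHKPH. When $\alpha_0$ is bounded, as they require, Assumption~\ref{a:mom}(i) asks only that $y_t$ have more than two moments. The conditions on $f$ hold for Student-$t$ and logistic shocks, and also for Gaussian shocks. We return to the following two designs in Section~\ref{sec:ill}. In both, $p=1$, $x_t=\varepsilon_{1t}$ and the shocks are standard normal, but the researcher knows only \eqref{eq:x}--\eqref{eq:y}.

\begin{example}[Persistent Outcome]\label{ex:ar}
Let $y_t=\rho y_{t-1}+\varepsilon_{2t}$ with $0<|\rho|<1$.
\end{example}

\begin{example}[Size Nonlinearity Interacting with the State]\label{ex:int}
Let $y_t=x_t^3x_{t-1}+\varepsilon_{2t}$.
\end{example}

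\section{Population responses and the efficiency bound}\label{sec:bound}

The target $\theta_h$ is the mean change in $y_{t+h}$ when $\delta$ is added to $\varepsilon_{1t}$. By Proposition 4.1 of GHKPH,
\[
\theta_h=E[g_h(\xi_t^\delta)-g_h(\xi_t)],\qquad g_h(\xi_t)=E(y_{t+h}\mid\xi_t).
\]
The variance $V_h$ of DR-NLO is the long-run variance of
\[
\psi_{h,t}=g_h(\xi_t^\delta)-g_h(\xi_t)-\theta_h+\alpha_0(\xi_t)\{y_{t+h}-g_h(\xi_t)\}.
\]
We reach the efficient influence function from $\psi_{h,t}$ in two steps.

The first step uses the Markov property. For $k\ge0$ and $j\ge1$, define
\begin{gather*}
v_k(\bz_t)=E(y_{t+k}\mid\bz_t),\qquad d_{k,t}=v_k(\bz_t)-v_{k+1}(\bz_{t-1}),\\
\omega_j(\bz_{t-1})=E[\alpha_0(\xi_{t-j})\mid\bz_{t-1}].
\end{gather*}
Here $v_0(\bz_t)=y_t$ is known, and $d_{k,t}$ is the news about $y_{t+k}$ that arrives at date $t$. The weight $\omega_j$ measures how much of an impulse at $t-j$ is still visible in the state. The \emph{recursive score} is
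\begin{equation}\label{eq:rec}
\psi^R_{h,t}=g_h(\xi_t^\delta)-g_h(\xi_t)-\theta_h+\alpha_0(\xi_t)\{v_h(\bz_t)-g_h(\xi_t)\}+\sum_{j=1}^h\omega_j(\bz_{t-1})d_{h-j,t}.
\end{equation}
It depends on $(\bz_{t-1},z_t)$ only. Let $P$ be the transition operator of $\bz_t$, and put $\tau_h(\bz_{t-1})=E(\psi^R_{h,t}\mid\bz_{t-1})$ and $U_h=\sum_{k\ge0}P^k\tau_h$. The series converges in $L_2$ (Appendix~\ref{app:A}), and
\[
D_{h,t}=\psi^R_{h,t}+U_h(\bz_t)-U_h(\bz_{t-1})
\]
is a martingale difference. The noise eliminated by passing from $\psi_{h,t}$ to $\psi^R_{h,t}$ is
\[
M_{h,t}=\sum_{j=1}^h\{\alpha_0(\xi_{t-j})-\omega_j(\bz_{t-1})\}d_{h-j,t}.
\]

The second step uses \eqref{eq:x}, under which the state moves the location of $x_t$ but not its shape. The part of $D_{h,t}$ that reacts to state-dependent changes of shape is
\[
N_{h,t}=E(D_{h,t}\mid\xi_t)-E(D_{h,t}\mid\varepsilon_{1t})-\frac{\lambda_t}{E\lambda_t^2}\bigl\{E(\lambda_tD_{h,t}\mid\bz_{t-1})-E(\lambda_tD_{h,t})\bigr\}.
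\]
We remove it and set
\[
D^*_{h,t}=D_{h,t}-N_{h,t},\qquad \Gamma^*_{hk}=E(D^*_{h,t}D^*_{k,t}),\qquad V_h^*=\Gamma^*_{hh}.
\]

\begin{proposition}\label{p:gap}
Under Assumptions~\ref{a:mix} and \ref{a:mom}:
\begin{itemize}
\item[(i)] $V_h=V_h^*+EM_{h,t}^2+EN_{h,t}^2$ for every $h\ge0$;
\item[(ii)] $|\theta_h|+V_h^*\le Ce^{-ch}$;
\item[(iii)] $V_h\to E[\alpha_0(\xi_t)^2]\,\Var(y_t)$ as $h\to\infty$.
\end{itemize}
\end{proposition}

The limit in (iii) is positive unless $y_t$ is constant. Hence $V_h/V_h^*$ grows at least geometrically.

To see that $V_h^*$ cannot be improved, let $\mathcal T$ be the space of variables
\begin{equation}\label{eq:score}
s_t=s^y(y_t,\xi_t)+s^f(\varepsilon_{1t})+\lambda_ts^\phi(\bz_{t-1}),
\end{equation}
where the three functions are square integrable, $E(s^y\mid\xi_t)=0$ and $Es^f=0$. They correspond to perturbations of $\mu$, $f$ and $\phi$.

\begin{theorem}\label{t:bound}
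Suppose that Assumptions~\ref{a:mix} and \ref{a:mom} hold. For each $s$ in a dense linear subspace of $\mathcal T$, there is a path $\eta\mapsto\mathbb P_\eta$ of stationary, geometrically $\beta$-mixing laws of the form \eqref{eq:x}--\eqref{eq:y}, with $\mathbb P_0$ the true law, such that the likelihood ratio of the sample and the responses satisfy
\[
\log\frac{d\mathbb P_{1/\sqrt T}}{d\mathbb P_0}=\frac1{\sqrt T}\sum_{t=1}^Ts_t-\frac12Es_t^2+o_p(1),\qquad
\frac{d\theta_h(\mathbb P_\eta)}{d\eta}\Big|_{\eta=0}=E(D^*_{h,t}s_t).
\]
Consequently, for any fixed $H$, every estimator of $(\theta_0,\ldots,\theta_H)$ that is regular along these paths has a limit law that is a convolution of $N(0,(\Gamma^*_{hk})_{h,k\le H})$ with some other law.
\end{theorem}

As usual, an estimator is regular if $\sqrt T$ times its error has the same limit law under $\mathbb P_{1/\sqrt T}$ along every path.

\section{Estimation and inference}\label{sec:est}

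The term $N_{h,t}$ involves the score of $f$ and the infinite series $U_h$. We avoid estimating either by approximating $N_{h,t}$ with control variates. Let $(a_i,b_i)$, $i\ge1$, list all pairs in which $a_i(e)$ and $b_i(\bz)$ are sines or cosines with rational frequencies. Rescale each $a_i$ so that it and its first two derivatives are bounded by one. Let $a_0=\arctan$, denote derivatives by dots, and define
\begin{equation}\label{eq:zeta}
\begin{split}
\tilde a_i&=a_i\,E\dot a_0(\varepsilon_{1t})-a_0\,E\dot a_i(\varepsilon_{1t}),\\
\zeta_{i,t}&=\{\tilde a_i(\varepsilon_{1t})-E\tilde a_i(\varepsilon_{1t})\}\{b_i(\bz_{t-1})-Eb_i(\bz_{t-1})\}.
\end{split}
\end{equation}
Each $\zeta_{i,t}$ is a martingale difference. Because the derivative of $\tilde a_i$ has mean zero, the average of $\zeta_{i,t}$ is insensitive to first order to errors in $\phi$.

We use the neighbors-left-out cross-fitting of Semenova et al.\ (2023), as do GHKPH. Divide the dates into a fixed number $K\ge4$ of consecutive blocks $I_\ell$ of length $T/K$. The training sample for $I_\ell$ consists of the observations $(\bz_{t-1},z_t)$ with $t$ outside $I_\ell$ and its adjacent blocks. Given an integer $m=m_T\to\infty$, the estimator is computed as follows.
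\begin{enumerate}
\item On each training sample, estimate $\phi$, $\alpha_0$, $g_0,\ldots,g_m$, $v_1,\ldots,v_m$ and $\omega_1,\ldots,\omega_m$. Use these estimates at the dates in the corresponding block, with $\hat v_0=v_0$.
\item For $h\le m$, insert the estimates in \eqref{eq:rec}, and let $\tilde\theta_h$ be the value of $\theta_h$ that makes the sample mean zero. Denote the resulting fitted scores by $\hat\psi^R_{h,t}$.
\item Compute $\hat\zeta_t=(\hat\zeta_{1,t},\ldots,\hat\zeta_{m,t})'$ from \eqref{eq:zeta}, replacing $\varepsilon_{1t}$ by $\hat\varepsilon_{1t}=x_t-\hat\phi(\bz_{t-1})$ and expectations by full-sample means.
\item Form $B=\lfloor T/m\rfloor$ consecutive batches of $m$ dates. Let $\hat\Psi_{h,b}$ and $\hat Z_b$ be the sums of $\hat\psi^R_{h,t}$ and $\hat\zeta_t$ over batch $b$, divided by $\sqrt m$. For $h\le m$, set
\[
\hat\kappa_h=\arg\min_{\kappa\in\mathbb R^m}\ \frac1B\sum_{b=1}^B(\hat\Psi_{h,b}-\kappa'\hat Z_b)^2+\frac{|\kappa|^2}m,\qquad
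\hat\theta_h=\tilde\theta_h-\frac1T\sum_{t=1}^T\hat\kappa_h'\hat\zeta_t .
\]
For $h>m$, set $\hat\theta_h=0$.
\end{enumerate}
For inference, draw independent standard normal variables $e_1,\ldots,e_B$. Let
\[
\hat{\mathbb G}_h=B^{-1/2}\sum_{b=1}^Be_b(\hat\Psi_{h,b}-\hat\kappa_h'\hat Z_b)
\]
for $h\le m$, and $\hat{\mathbb G}_h=0$ otherwise. Let $\hat\Gamma$ be the covariance of $\hat{\mathbb G}$ given the data.

\begin{assumption}\label{a:rate}
There are deterministic sequences $r_g,r_\alpha,r_\phi$ and $\epsilon_T\ge T^{-1/2}$, with $m^A\epsilon_T\to0$ for every $A>0$, such that the following hold.
\begin{itemize}
\item[(i)] With probability tending to one, simultaneously for all estimates in step 1: the errors of $\hat g_h$ and $\hat v_h$ are at most $r_g$ in $L_2$ and $\epsilon_T$ in $L_{q_1}$; the errors of $\hat\alpha$ and $\hat\omega_j$ are at most $r_\alpha$ in $L_2$ and $\epsilon_T$ in $L_{q_2}$; and $\|\hat\phi-\phi\|_2\le r_\phi$.
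\item[(ii)] $\sqrt T\,r_gr_\alpha\le\epsilon_T$.
\item[(iii)] $\sqrt T\,r_\phi^2\le\epsilon_T$.
\end{itemize}
\end{assumption}

Parts (i) and (ii) apply the consistency and product conditions of GHKPH to a longer list of functions. The new functions are conditional means with one argument fewer than $g_h$. Each can be fitted directly, $\omega_j$ by regressing $\hat\alpha(\xi_{t-j})$ on $\bz_{t-1}$. If consistency and an $o(T^{-1/2})$ product hold over each fixed range of horizons and $r_\phi=o(T^{-1/4})$, a diagonal argument gives Assumption~\ref{a:rate} for sufficiently slowly growing $m$. If the conditions hold with any polynomial margin $\epsilon_T=T^{-c}$, one may take $m=\lceil\log^2T\rceil$.

\begin{theorem}\label{t:main}
Suppose that Assumptions~\ref{a:mix}, \ref{a:mom} and \ref{a:rate} hold. Let $\mathbb G$ be a centered Gaussian sequence with covariance $\Gamma^*$. Then $\mathbb G\in\ell_1$ almost surely, and the following hold.
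\begin{itemize}
\item[(i)] We have
\[
\sum_{h=0}^m\Bigl|\sqrt T(\hat\theta_h-\theta_h)-\frac1{\sqrt T}\sum_{t=1}^TD^*_{h,t}\Bigr|=o_p(1).
\]
In particular, $\sqrt T(\hat\theta_h-\theta_h)\to_dN(0,V_h^*)$ for each $h$. On every finite set of horizons, the estimator is regular and attains the bound of Theorem~\ref{t:bound}.
\item[(ii)] If $m/\log T\to\infty$, then $\{\sqrt T(\hat\theta_h-\theta_h)\}_{h\ge0}\to_d\mathbb G$ in $\ell_1$.
\item[(iii)] $\hat\Gamma_{hk}\to_p\Gamma^*_{hk}$ for all $h,k$. The conditional law of $\hat{\mathbb G}$ converges weakly in $\ell_1$, in probability, to the law of $\mathbb G$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:B}. It starts from a formula for the bias of the recursive score, which we also need in the next section. Put $X_{0,t}=\xi_t$ and $G_{h,0}=g_h$. For $j\ge1$, put $X_{j,t}=\bz_t$ and $G_{h,j}=v_{h-j+1}$. Write $\hat\omega_{0,t}=\hat\alpha(\xi_t)$ and $\hat\omega_{j,t}=\hat\omega_j(\bz_{t-1})$, and define
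\[
R_{0,t}(w)=w(\xi_t^\delta)-\{1+\hat\alpha(\xi_t)\}w(\xi_t),\qquad
R_{j,t}(w)=\{\hat\omega_{j-1,t}-\hat\omega_j(\bz_t)\}w(\bz_t).
\]

\begin{lemma}\label{l:bias}
Let Assumptions~\ref{a:mix} and \ref{a:mom}(i) hold, and treat the estimates as fixed functions that obey the bounds in Assumption~\ref{a:rate}(i). The fitted version of \eqref{eq:rec}, evaluated at the true $\theta_h$, has mean
\[
\mathcal B_h=\sum_{j=0}^hER_{j,t}(\hat G_{h,j}-G_{h,j}).
\]
There are functions $\chi_j$ with $\|\chi_j\|_2\le2r_\alpha$ such that $ER_{j,t}(w)=E[\chi_j(X_{j,t})w(X_{j,t})]$ for all $w\in L_{q_1}$. Hence $|\mathcal B_h|\le2(h+1)r_gr_\alpha$.
\end{lemma}

\begin{remark}
Steps 3 and 4 may be skipped. Step 1 of the proof shows that $\tilde\theta_h$ has the expansion in part (i) with $D_{h,t}$ in place of $D^*_{h,t}$. This requires neither $\hat\phi$ nor Assumption~\ref{a:mom}(ii). The resulting variance, $V_h-EM_{h,t}^2$, already decays geometrically.
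\end{remark}

\begin{remark}
If $\phi$ is known, as with an observed shock, delete the terms involving $\lambda_t$ from $N_{h,t}$ and from \eqref{eq:score}, and take $\tilde a_i=a_i$ and $\hat\phi=\phi$. The same proofs then give the bound for that smaller model and show that it is attained.
\end{remark}

Parts (ii) and (iii) have two practical implications. First, if $\mathbb G\ne0$ and $\hat c$ is the bootstrap 95\% quantile of $\max_h|\hat{\mathbb G}_h|$, then the band $\hat\theta_h\pm\hat c/\sqrt T$ covers the responses at all horizons with probability tending to $0.95$. Second, $\sum_h\hat\theta_h$ is a $\sqrt T$-consistent and asymptotically normal estimator of the long-run cumulative response $\sum_{h\ge0}\theta_h$. By contrast, the coordinates of an $\ell_1$-valued limit must tend to zero, so Proposition~\ref{p:gap}(iii) rules out an analogue of part (ii) for DR-NLO.

\section{Inference without the product rate condition}\label{sec:noprod}

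The weights $\alpha_0$ and $\omega_j$ are centered density ratios, and they may be much harder to estimate than the regressions. We now dispense with Assumption~\ref{a:rate}(ii) by estimating the bias $\mathcal B_h$.

Say that a class of functions has \emph{envelope} $\Omega\ge1$ and \emph{exponent} $\gamma$ if its members satisfy $|w|\le\Omega$ and the logarithm of its $\varrho$-covering number in the norm $\sup|w|/\Omega$ is at most $C\varrho^{-\gamma}$. For instance, functions on $\mathbb R^d$ whose derivatives up to order $s$ are bounded by a given polynomial form a class of exponent $d/s$, with a polynomial envelope (see Nickl and P\"otscher, 2007).

\begin{assumption}\label{a:class}
(i) All $g_h$ and $\hat g_h$ lie in a known class $\mathcal H_0$, and all $v_h$ and $\hat v_h$ with $h\ge1$ lie in a known class $\mathcal H_1$. Both classes have exponent $\gamma<2$, and their envelopes have a finite moment of order greater than $\max(q_1,4)$. Moreover, $r_g=O(T^{-1/4})$.

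(ii) For each finite $r$, $\Var(y_{t+h}\mid\xi_t)$ and $\Var(y_{t+h}\mid\bz_t)$ are bounded in $L_r$ uniformly in $h$.
\end{assumption}

Part (ii) holds if the conditional variances are uniformly bounded or if $y_t$ has all moments.

Let $m=\lceil\log^2T\rceil$ and $\mathcal H_j=\mathcal H_1$ for $j\ge2$. In block $I_\ell$, select every $3m$th date $t$ such that $t+m\in I_\ell$. Let $E_n$ denote the average over these $n\asymp T/m$ dates. For $0\le j\le m$, let $\mathcal W_j$ consist of the differences $w$ of two members of $\mathcal H_j$ with $E_nw(X_{j,t})^2\le T^{-2/5}$. Let $(u_{j,t})\in\mathbb R^n$ minimize
\begin{equation}\label{eq:bal}
E_nu_t^2+n\sup_{w\in\mathcal W_j}\bigl|E_n\{R_{j,t}(w)-u_tw(X_{j,t})\}\bigr|^2 .
\end{equation}
With $Y_{h,0,t}=y_{t+h}$ and $Y_{h,j,t}=y_{t+h-j+1}$ for $j\ge1$, define
\[
\hat C_h=\sum_{j=0}^hE_n\bigl[u_{j,t}\{Y_{h,j,t}-\hat G_{h,j}(X_{j,t})\}\bigr].
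\]
The \emph{balanced estimator} adds $\hat C_h$ to every fitted score of the block in step 2, before solving for $\tilde\theta_h$. The other steps are unchanged.

\begin{theorem}\label{t:bal}
Suppose that Assumptions~\ref{a:mix}, \ref{a:mom} and \ref{a:class} hold, and that parts (i) and (iii) of Assumption~\ref{a:rate} hold with $\epsilon_T=T^{-c}$ for some $c>0$. Then all conclusions of Theorem~\ref{t:main} hold for the balanced estimator.
\end{theorem}

Whereas GHKPH need $r_\alpha=o(T^{-1/2}/r_g)$, here any polynomial rate for the weights suffices, and that rate need not be known. This leads to a statement whose conditions concern only the data generating process.

\begin{corollary}\label{c:prim}
Let Assumptions~\ref{a:mix} and \ref{a:mom} hold. Suppose that the families $\{g_h\}$, $\{v_h\}$ and $\{\phi\}$ are each contained in a known class of exponent less than two, and that $\{\alpha_0\}$ and $\{\omega_j\}$ are each contained in a known class of finite exponent. Suppose that $z_t$ and the envelopes have all moments. Then, with the least squares estimates of Appendix~\ref{app:C}, all conclusions of Theorem~\ref{t:main} hold for the balanced estimator.
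\end{corollary}

\section{Analytical illustrations}\label{sec:ill}

In Example~\ref{ex:ar} all responses are zero and $d_{k,t}=\rho^k\varepsilon_{2t}$. The state remembers the impulse for one period, so $\omega_1(\bz_{t-1})=\alpha_0(\xi_{t-1})$ and $\omega_j=0$ for $j\ge2$. Also $U_h=0$ and $N_{h,t}=0$. For $h\ge1$,
\[
V_h=(e^{\delta^2}-1)\sum_{k=0}^h\rho^{2k},\qquad V_h^*=(e^{\delta^2}-1)(\rho^{2h-2}+\rho^{2h}).
\]
With $\rho=1/2$, the ratio $V_h/V_h^*$ equals $4.2$ at $h=2$ and $68.2$ at $h=4$.

Example~\ref{ex:int} shows that there can be a gain even on impact, where $M_{0,t}=0$. Here
\[
D_{0,t}=\alpha_0(\xi_t)\varepsilon_{2t}+(3\delta+\delta^3)x_t+3\delta^2x_tx_{t-1}+3\delta(x_t^2-1)x_{t-1}.
\]
Since $\lambda_t=x_t$, the first three terms belong to $\mathcal T$ and the last is $N_{0,t}$. Hence $V_0-V_0^*=18\delta^2$.

\section{Concluding remarks}\label{sec:con}

The structural model behind semiparametric local projections contains much more information than the doubly robust estimator extracts. We obtained the efficiency bound, attained it, and showed that its geometric decay permits $\sqrt T$ inference on the whole response function. For smooth regression functions, no product rate condition is needed.

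Several questions remain. Our results are asymptotic, and at distant horizons the remainder is small in absolute terms but need not be small relative to $\sqrt{V_h^*/T}$. We have not studied finite-sample performance. It would also be useful to quantify the cost of including too few lags, as Montiel Olea et al.\ (2024) do for linear models, and to combine uniformity over horizons with uniformity over shock sizes.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
arXiv:2612.30007 (2026), `Semiparametric efficiency bounds for moment restriction models with time series observations'.

arXiv:2612.33892 (2026), `When are local projection weights optimal?'.

Ballinari, D. and Wehrli, A. (2025), `Semiparametric inference for impulse response functions using double/debiased machine learning', working paper.

Bradley, R. C. (2005), `Basic properties of strong mixing conditions. A survey and some open questions', \emph{Probability Surveys} 2, 107--144.

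Chernozhukov, V., Newey, W. K. and Singh, R. (2022), `Automatic debiased machine learning of causal and structural effects', \emph{Econometrica} 90, 967--1027.

Davidson, J. (1994), \emph{Stochastic Limit Theory}, Oxford University Press.

Gon\c{c}alves, S., Herrera, A. M., Kilian, L., Pesavento, E. and Holban, I. K. (2026), `Semiparametric local projections', arXiv:2606.13519.

Greenwood, P. E. and Wefelmeyer, W. (1995), `Efficiency of empirical estimators for Markov chains', \emph{Annals of Statistics} 23, 132--143.

Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026), `Optimally taming biases in black-box models for efficient semiparametric estimation', arXiv:2606.06368.

Hirshberg, D. A. and Wager, S. (2021), `Augmented minimax linear estimation', \emph{Annals of Statistics} 49, 3206--3227.

Kallus, N. and Uehara, M. (2020), `Double reinforcement learning for efficient off-policy evaluation in Markov decision processes', \emph{Journal of Machine Learning Research} 21(167), 1--63.

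Kallus, N. and Uehara, M. (2022), `Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning', \emph{Operations Research} 70, 3282--3302.

Kartashov, N. V. (1996), \emph{Strong Stable Markov Chains}, VSP.

Mackey, L., Syrgkanis, V. and Zadik, I. (2018), `Orthogonal machine learning: power and limitations', \emph{International Conference on Machine Learning}.

Meyn, S. and Tweedie, R. L. (2009), \emph{Markov Chains and Stochastic Stability}, 2nd edn, Cambridge University Press.

Montiel Olea, J. L., Plagborg-M{\o}ller, M., Qian, E. and Wolf, C. K. (2024), `Double robustness of local projections and some unpleasant VARithmetic', working paper.

M\"uller, U. U., Schick, A. and Wefelmeyer, W. (2006), `Efficient prediction for linear and nonlinear autoregressive models', \emph{Annals of Statistics} 34, 2496--2533.

Newey, W. K. (1988), `Adaptive estimation of regression models via moment restrictions', \emph{Journal of Econometrics} 38, 301--339.

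Nickl, R. and P\"otscher, B. M. (2007), `Bracketing metric entropy rates and empirical central limit theorems for function classes of Besov- and Sobolev-type', \emph{Journal of Theoretical Probability} 20, 177--199.

Nikolaishvili, G. (2026), `Uniform inference on impulse response surfaces', arXiv:2612.32105.

Semenova, V., Goldman, M., Chernozhukov, V. and Taddy, M. (2023), `Inference on heterogeneous treatment effects in high-dimensional dynamic panels under weak dependence', \emph{Quantitative Economics} 14, 471--510.

van der Vaart, A. W. (1998), \emph{Asymptotic Statistics}, Cambridge University Press.

van der Vaart, A. W. and Wellner, J. A. (1996), \emph{Weak Convergence and Empirical Processes}, Springer.

Vianna, G. (2026), `Bandwidth-free inference for recursive nonlinear impulse response functions', arXiv:2608.02943.

Viviano, D. and Bradic, J. (2021), `Dynamic covariate balancing: estimating treatment effects over time', working paper.
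\par}

\section*{Appendix}
\appendix
\section{Proofs of results in Section~\ref{sec:bound}}\label{app:A}

We use the following mixing inequality (Davidson, 1994, Theorem 14.2). If a variable $X$ and a $\sigma$-field $\mathcal A$ are determined by observations on opposite sides of a gap of $j$ periods, in either order, then for $1\le r<\bar r$,
\begin{equation}\label{eq:mix}
\|E(X\mid\mathcal A)-EX\|_r\le6\beta(j)^{1/r-1/\bar r}\|X\|_{\bar r}.
\end{equation}
Summing autocovariances shows that, for $F_t=F(\bz_{t-1},z_t)$,
\begin{equation}\label{eq:var}
\Var(F_1+\cdots+F_n)\le Cn\|F_t\|_\nu^2 .
\end{equation}
Since $0\le1+\alpha_0\le(2+\alpha_0)^\nu$, identity \eqref{eq:riesz} and H\"older's inequality give
\begin{equation}\label{eq:shift}
\|w(\xi_t^\delta)\|_\nu\le\|(2+\alpha_0)w\|_\nu\le C\|w\|_{q_1}.
\end{equation}

Let $\mathcal M$ be the space of square-integrable functions of $(\bz_{t-1},z_t)$ with mean zero given $\bz_{t-1}$. Let $\mathcal N$ be the closed span of the products $a(\varepsilon_{1t})b(\bz_{t-1})$ of square-integrable functions with $Ea=E(a\lambda_t)=Eb=0$. Differentiating $Ea(\varepsilon_{1t}+u)=E[a(\varepsilon_{1t})f(\varepsilon_{1t}-u)/f(\varepsilon_{1t})]$ at $u=0$ gives
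\begin{equation}\label{eq:parts}
E\dot a(\varepsilon_{1t})=E[a(\varepsilon_{1t})\lambda_t]
\end{equation}
for bounded $a$ with bounded derivative. Taking $a=1$ and $a=a_0$ shows that $E\lambda_t=0$ and $E\lambda_t^2>0$.

An element of $\mathcal M$ is the orthogonal sum of a part with mean zero given $\xi_t$ and a function of the independent pair $(\varepsilon_{1t},\bz_{t-1})$. The latter splits orthogonally into a centered function of $\varepsilon_{1t}$, a product of $\lambda_t$ with a centered function of $\bz_{t-1}$, and an element of $\mathcal N$. Therefore $\mathcal M=\mathcal T\oplus\mathcal N$, and the formula defining $N_{h,t}$ is the projection onto $\mathcal N$.

\begin{proof}[Proof of Proposition~\ref{p:gap}]
By \eqref{eq:mix} and Assumption~\ref{a:mom}(i),
\[
\|g_k-Ey_t\|_{q_1}+\|v_k-Ey_t\|_{q_1}+\|d_{k,t}\|_{q_1}+\|\omega_{k+1}\|_{q_2}\le Ce^{-ck}.
\]
Thus $\|\omega_jd_{h-j,t}\|_\nu\le Ce^{-cj}e^{-c(h-j)}$. Together with \eqref{eq:shift}, this bounds $|\theta_h|$ and $\|\psi^R_{h,t}\|_\nu$ by $C(h+1)e^{-ch}$. Also $E\tau_h=0$, so $\|P^k\tau_h\|_2\le Ce^{-ck}\|\psi^R_{h,t}\|_\nu$ by \eqref{eq:mix}. After decreasing $c$,
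\begin{equation}\label{eq:decay}
|\theta_h|+\|\psi^R_{h,t}\|_\nu+\|U_h\|_2+\|D_{h,t}\|_2\le Ce^{-ch}.
\end{equation}
Since $U_h-PU_h=\tau_h$, we have $D_{h,t}\in\mathcal M$. Its projection onto $\mathcal T$ is $D^*_{h,t}$, which proves (ii).

For (i), use the telescoping identity $y_{t+h}-v_h(\bz_t)=\sum_{j=1}^hd_{h-j,t+j}$ and collect terms by the date of the news. For fixed $h$, this shows that
\[
\sum_{t=1}^T\psi_{h,t}-\sum_{t=1}^T(D_{h,t}+M_{h,t})
\]
is bounded in $L_2$. The variables $D_{h,t}+M_{h,t}$ are martingale differences, so $V_h=E(D_{h,t}+M_{h,t})^2$. Given $\bz_{t-1}$, the vector $z_t$ is independent of $\mathcal F_{t-1}$. Hence $E[\alpha_0(\xi_{t-j})\mid\bz_{t-1},z_t]=\omega_j(\bz_{t-1})$, and $M_{h,t}$ is orthogonal to $\mathcal M$. Thus $D^*_{h,t}$, $N_{h,t}$ and $M_{h,t}$ are mutually orthogonal, which gives (i).

For (iii), the bounds above show that $D_{h,t}+M_{h,t}$ differs from $\sum_{k=0}^{h-1}\alpha_0(\xi_{t-h+k})d_{k,t}$ by $o(1)$ in $L_2$ as $h\to\infty$. The terms with $k>L$ have total norm at most $Ce^{-cL}$. For fixed $k,l\le L$, inequality \eqref{eq:mix} and $2/q_1+2/q_2<1$ give
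\[
E[\alpha_0(\xi_{t-h+k})\alpha_0(\xi_{t-h+l})d_{k,t}d_{l,t}]\to\mathbf 1\{k=l\}\,E\alpha_0^2\;Ed_{k,t}^2 ,
\]
because the $\alpha_0(\xi_t)$ are i.i.d.\ and centered. Finally, $Ed_{k,t}^2=\Var(v_k)-\Var(v_{k+1})$, and these sum to $\Var(y_t)$. Letting $L\to\infty$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:bound}]
\emph{Paths.} Take $s^y,s^f,s^\phi$ bounded, with $s^f$ Lipschitz and $s^y$ conditionally centered at every value of $\xi_t$. Such scores form a dense subspace of $\mathcal T$. Replace $\phi$ by $\phi+\eta s^\phi$, replace $f$ by $(1+\eta s^f)f$, and multiply the conditional law of $y_t$ given $\xi_t$ by $1+\eta s^y$. For small $\eta$ this is again a model of the form \eqref{eq:x}--\eqref{eq:y}. Indeed, the mean of the new shock can be absorbed in $\phi$, and any conditional law of $y_t$ can be generated by a quantile transform.

Let $P_\eta$ be the new transition kernel and $L_t$ the one-period likelihood ratio. Then $E(L_t\mid\mathcal F_{t-1})=1$. By Assumption~\ref{a:mom}(ii), for each finite $r$ and uniformly in $\bz_{t-1}$,
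\begin{equation}\label{eq:L}
E(|L_t-1-\eta s_t|^r\mid\bz_{t-1})=o(|\eta|^r),\qquad E(|L_t-1|^r\mid\bz_{t-1})=O(|\eta|^r).
\end{equation}

\emph{Stationary laws.} We use a perturbation argument in the manner of Kartashov (1996). Let $\pi$ be the law of $\bz_t$, and write $\|\sigma\|_W=\int W\,d|\sigma|$ for a signed measure $\sigma$. A stationary, geometrically $\beta$-mixing Markov chain is geometrically ergodic (Bradley, 2005, Theorem 3.7). By Meyn and Tweedie (2009, Theorem 15.0.1), there is then an absorbing set of full measure, and on it a finite function $W\ge1$ with $\int W^2d\pi<\infty$, such that
\[
\|P^n(\bz,\cdot)-\pi\|_{W^2}\le Ce^{-cn}W(\bz)^2 .
\]
The set is also absorbing for $P_\eta$, and $PW^2\le CW^2$. The Cauchy--Schwarz inequality and \eqref{eq:L} give
\[
\|P^n(\bz,\cdot)-\pi\|_W\le Ce^{-cn/2}W(\bz),\qquad\|P_\eta(\bz,\cdot)-P(\bz,\cdot)\|_W\le C|\eta|W(\bz).
\]
Choose $n_0$ so that $P^{n_0}$ contracts signed measures of total mass zero by the factor $1/4$ in $\|\cdot\|_W$. For small $\eta$, $P_\eta^{n_0}$ contracts them by the factor $1/2$. The measures $\sigma_n=\pi(P_\eta-P)P_\eta^n=\pi P_\eta^{n+1}-\pi P_\eta^n$ therefore satisfy $\|\sigma_n\|_W\le C|\eta|e^{-cn}$. It follows that $\pi_\eta=\pi+\sum_{n\ge0}\sigma_n$ is invariant for $P_\eta$ and integrates $W$. The same contraction shows that the stationary chain, whose law we call $\mathbb P_\eta$, is geometrically $\beta$-mixing.

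The density of $\sigma_n$ with respect to $\pi$ is $E[(L_{-n}-1)L_{-n+1}\cdots L_0\mid\bz_0]$. Fix a finite $r$, on which constants may now depend. The $L_1$ norm of this density is at most $C|\eta|e^{-cn}$, and by \eqref{eq:L} its $L_{2r}$ norm is at most $C|\eta|e^{C|\eta|n}$. By interpolation, its $L_r$ norm is at most $C|\eta|e^{-cn}$ for small $\eta$. For fixed $n$, the density divided by $\eta$ converges in $L_r$ to $E(s_{-n}\mid\bz_0)$. Dominated convergence yields
\begin{equation}\label{eq:pi}
\frac{d\pi_\eta}{d\pi}=1+\eta S(\bz_0)+o(\eta)\ \text{ in every }L_r,\qquad S(\bz_0)=\sum_{n\ge0}E(s_{-n}\mid\bz_0).
\end{equation}

\emph{Likelihood ratio.} Let $\eta=T^{-1/2}$. The initial state contributes $o_p(1)$ by \eqref{eq:pi}. By \eqref{eq:L}, the martingale $\sum_t(L_t-1-\eta s_t)$ and $\max_t|L_t-1|$ are $o_p(1)$. By \eqref{eq:L} and the ergodic theorem, $\sum_t(L_t-1)^2\to_pEs_t^2$. Expanding the logarithm gives the first claim.

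\emph{Derivative.} Write $s_1^y=s^y(y_1,\xi_1)$. The density of the perturbed law of $\xi_1$ is $1+\eta\{S(\bz_0)+s_1-s^y_1\}+o(\eta)$ in every $L_r$. The perturbed regression function satisfies, in $L_{q_1}$,
\begin{multline*}
E[(1+\eta s_1^y)L_2\cdots L_{h+1}y_{h+1}\mid\xi_1]\\
=g_h(\xi_1)+\eta E[(s_1^y+s_2+\cdots+s_{h+1})y_{h+1}\mid\xi_1]+o(\eta).
\end{multline*}
By \eqref{eq:shift} and \eqref{eq:riesz}, the derivative of $\theta_h(\mathbb P_\eta)$ at zero exists and equals
\begin{multline*}
E[\{S(\bz_0)+s_1-s_1^y\}\{g_h(\xi_1^\delta)-g_h(\xi_1)\}]\\
+E[\alpha_0(\xi_1)s_1^yy_{h+1}]+\sum_{j=1}^hE[\alpha_0(\xi_1)s_{j+1}y_{h+1}].
\end{multline*}
We rewrite the three terms in turn. The conditional mean of $g_h(\xi_1^\delta)-g_h(\xi_1)$ given $\bz_0$ is $\theta_h+\tau_h(\bz_0)$. So $S$ contributes $\sum_nE[s_{-n}\tau_h(\bz_0)]=E[s_1U_h(\bz_1)]$ to the first term, while $s_1^y$ contributes nothing. The second term equals $E[s_1\alpha_0(\xi_1)\{v_h(\bz_1)-g_h(\xi_1)\}]$, because $s_1-s_1^y$ is a function of $\xi_1$. By the Markov property, the $j$th summand of the third term is
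\[
E[\alpha_0(\xi_1)s_{j+1}d_{h-j,j+1}]=E[\omega_j(\bz_0)s_1d_{h-j,1}].
\]
Adding up, the derivative is $E[s_1\{\psi^R_{h,1}+U_h(\bz_1)\}]=E(s_1D_{h,1})=E(s_1D^*_{h,1})$.

The convolution theorem (van der Vaart and Wellner, 1996, Theorem 3.11.2) applies to a locally asymptotically normal family indexed by a linear space of scores. It states that the limit law of a regular estimator has as a convolution factor the centered normal law whose covariance is that of the gradients in the closure of this space. Since $D^*_{h,t}\in\mathcal T$, the last claim follows.
\end{proof}

\section{Proofs of results in Section~\ref{sec:est}}\label{app:B}

\begin{proof}[Proof of Lemma~\ref{l:bias}]
With the true regressions and the estimated weights, \eqref{eq:rec} has mean zero, because $E[v_h(\bz_t)-g_h(\xi_t)\mid\xi_t]=0$ and $E(d_{k,t}\mid\bz_{t-1})=0$. Now insert the estimated regressions. The error $w=\hat g_h-g_h$ adds $R_{0,t}(w)$. For $1\le j\le h$, the error $w=\hat v_{h-j+1}-v_{h-j+1}$ adds $\hat\omega_{j-1,t}w(\bz_t)-\hat\omega_j(\bz_{t-1})w(\bz_{t-1})$, which has mean $ER_{j,t}(w)$ by stationarity. This proves the formula for $\mathcal B_h$.

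By \eqref{eq:riesz} we may take $\chi_0=\alpha_0-\hat\alpha$. For $j\ge1$, take $\chi_j(\bz_t)=E(\hat\omega_{j-1,t}\mid\bz_t)-\hat\omega_j(\bz_t)$. This expression vanishes at the true weights. For $j=1$ that is the definition of $\omega_1$. For $j\ge2$ it follows from $\omega_{j-1}(\bz_{t-1})=E[\alpha_0(\xi_{t-j+1})\mid\bz_{t-1},z_t]$. Since conditional expectation is a contraction, $\|\chi_j\|_2\le2r_\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
For a family of at most $m^C$ random variables, write $X=O_m(a_T)$ if the largest absolute value in the family is $O_p(m^Aa_T)$ for some $A$. By Markov's inequality, this holds if every member has mean absolute value at most $m^Ca_T$. By Assumption~\ref{a:rate}, a sum of $m^C$ terms that are $O_m(\epsilon_T^c)$ is $o_p(1)$. Bars denote means over $t=1,\ldots,T$.

The joint law of the observations in a block and its training sample is within $3\beta(T/K-p)\to0$, in total variation, of the product of the two marginal laws. To bound a sum over one block in probability, we may therefore treat the estimates as fixed functions obeying Assumption~\ref{a:rate}(i). We do so for each block and add the $K$ results.

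\emph{Step 1: the recursive score.} At the true $\theta_h$, the fitted score differs from $\psi^R_{h,t}$ by a function of $(\bz_{t-1},z_t)$. By \eqref{eq:shift} and H\"older's inequality, its $L_\nu$ norm is at most $Cm\epsilon_T$. Its mean in block $\ell$ is the bias in Lemma~\ref{l:bias}, which we denote by $\mathcal B_{h,\ell}$. By \eqref{eq:var},
\begin{equation}\label{eq:withbias}
\tilde\theta_h-\theta_h=\overline{\psi^R_h}+\frac1K\sum_{\ell=1}^K\mathcal B_{h,\ell}+O_m(\epsilon_T/\sqrt T).
\end{equation}
Lemma~\ref{l:bias} and Assumption~\ref{a:rate}(ii) now give
\begin{equation}\label{eq:s1}
\sqrt T(\tilde\theta_h-\theta_h)=\sqrt T\,\overline{\psi^R_h}+O_m(\epsilon_T),\qquad\overline{(\hat\psi^R_h-\psi^R_h)^2}=O_m(\epsilon_T^2).
\end{equation}
Assumption~\ref{a:rate}(ii) is not used again.

\emph{Step 2: the control variates.} Put $\Delta_t=(\hat\phi-\phi)(\bz_{t-1})$, $b_t=b_i(\bz_{t-1})-Eb_i$ and $\varrho=r_\phi+T^{-1/2}$. Let $a$ be either $a_0$ or $a_i$. We have $\bar b=O_m(T^{-1/2})$ and $\overline{\Delta^2}=O_m(r_\phi^2)$. Since $a$ and $\dot a$ are bounded and Lipschitz, the sample means of $a(\hat\varepsilon_{1t})$ and $\dot a(\hat\varepsilon_{1t})$ are within $O_m(\varrho)$ of $Ea$ and $E\dot a$.

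Let $\hat S(a)$ be the sample covariance of $a(\hat\varepsilon_{1t})$ and $b_t$. Taylor's formula gives $a(\hat\varepsilon_{1t})=a(\varepsilon_{1t})-\dot a(\varepsilon_{1t})\Delta_t+O(\Delta_t^2)$. The variables $\{\dot a(\varepsilon_{1t})-E\dot a\}\Delta_tb_t$ are martingale differences within each block, so their mean is $O_m(r_\phi/\sqrt T)$. Therefore
\[
\hat S(a)=\overline{\{a(\varepsilon_1)-Ea\}b}-(E\dot a)\,\overline{\Delta b}+O_m(\varrho^2),
\]
and in particular $\hat S(a)=O_m(\varrho)$. It follows that
\[
\overline{\hat\zeta_i}=(E\dot a_0)\hat S(a_i)-(E\dot a_i)\hat S(a_0)+O_m(\varrho^2).
\]
The terms in $\overline{\Delta b}$ cancel. Since $\sqrt T\varrho^2\le4\epsilon_T$, we obtain the first bound in
\begin{equation}\label{eq:s2}
\sqrt T\bigl(\overline{\hat\zeta_i}-\overline{\zeta_i}\bigr)=O_m(\epsilon_T),\qquad\overline{(\hat\zeta_i-\zeta_i)^2}=O_m(\epsilon_T^2).
\end{equation}
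The second follows from $|\hat\zeta_{i,t}-\zeta_{i,t}|\le C|\Delta_t|+O_m(\varrho)$ and $\varrho^2\le4\epsilon_T^2$.

\emph{Step 3: the population regression.} Sines and cosines with rational frequencies span a dense subspace of $L_2$ under any probability measure, by continuity and uniqueness of Fourier transforms. By \eqref{eq:parts}, $\tilde a_i$ is the image of $a_i$ under the continuous linear map $a\mapsto aE(a_0\lambda_t)-a_0E(a\lambda_t)$. The range of this map is the orthogonal complement of $\lambda_t$, because $E(a_0\lambda_t)>0$. Hence the $\zeta_{i,t}$ lie in $\mathcal N$ and their span is dense in $\mathcal N$.

Let $\Psi_h$ and $Z$ be the normalized sums of $\psi^R_{h,t}$ and $\zeta_t=(\zeta_{1,t},\ldots,\zeta_{m,t})'$ over one batch. Let $\kappa_h$ minimize $\|\Psi_h-\kappa'Z\|_2^2+|\kappa|^2/m$. The terms in $U_h$ telescope, and $D_{h,t}-\kappa'\zeta_t$ is a martingale difference. Thus, for every $\kappa$,
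\[
\Bigl|\,\|\Psi_h-\kappa'Z\|_2-\bigl(V_h^*+\|N_{h,t}-\kappa'\zeta_t\|_2^2\bigr)^{1/2}\Bigr|\le2\|U_h\|_2/\sqrt m .
\]
Put $\iota_{h,m}=\|N_{h,t}-\kappa_h'\zeta_t\|_2$. Comparing $\kappa_h$ with $\kappa=0$ and using \eqref{eq:decay} gives $|\kappa_h|\le C\sqrt m$ and $\iota_{h,m}\le Ce^{-ch}$. Comparing it with any fixed vector $\kappa$, padded with zeros, gives $\limsup_m\iota_{h,m}\le\|N_{h,t}-\kappa'\zeta_t\|_2$. By density, $\iota_{h,m}\to0$ for each $h$. By dominated convergence, $\sum_h\iota_{h,m}\to0$. Moreover, for every $n\ge1$,
\begin{equation}\label{eq:s3}
\Bigl\|\frac1{\sqrt n}\sum_{t=1}^n(\psi^R_{h,t}-\kappa_h'\zeta_t-D^*_{h,t})\Bigr\|_2\le\iota_{h,m}+\frac{Ce^{-ch}}{\sqrt n}.
\end{equation}

\emph{Step 4: the sample regression.} By \eqref{eq:s1}, \eqref{eq:s2} and the Cauchy--Schwarz inequality, replacing the fitted batch sums by the true ones changes their sample second moments by $O_m(\epsilon_T)$. A product of two true batch sums has a moment of order $\nu/2>1$ bounded by $m^C$. Truncate the product at $T^{1/4}$. The discarded part has mean absolute value at most $m^CT^{-(\nu/2-1)/4}$. The mixing coefficients of the batches are summable uniformly in $m$, so the average of the truncated part has variance at most $CT^{1/2}/B$. Hence all sample second moments of the fitted batch sums are within $O_m(\epsilon_T^c)$ of their population values.

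The penalized sample and population Gram matrices have inverses of operator norm at most $m$. Consequently,
\begin{equation}\label{eq:s4}
\begin{split}
|\hat\kappa_h-\kappa_h|&=O_m(\epsilon_T^c),\\
\hat\Gamma_{hk}&=E[(\Psi_h-\kappa_h'Z)(\Psi_k-\kappa_k'Z)]+O_m(\epsilon_T^c).
\end{split}
\end{equation}

\emph{Step 5: conclusions.} Since $\sqrt T\,|\bar\zeta|=O_m(1)$, equations \eqref{eq:s1}, \eqref{eq:s2} and \eqref{eq:s4} give
\[
\sqrt T(\hat\theta_h-\theta_h)=\frac1{\sqrt T}\sum_{t=1}^T(\psi^R_{h,t}-\kappa_h'\zeta_t)+O_m(\epsilon_T^c).
\]
Summing \eqref{eq:s3} over $h$, with $n=T$, proves the expansion in (i). The central limit theorem for stationary ergodic martingale differences gives joint normality on any finite set of horizons, also jointly with $T^{-1/2}\sum_ts_t$. By Le Cam's third lemma, the limit under $\mathbb P_{1/\sqrt T}$ is shifted by $E(D^*_{h,t}s_t)$. By Theorem~\ref{t:bound}, this equals the limiting shift in $\sqrt T\theta_h$, so the estimator is regular.

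For (ii), note that $\sqrt T\sum_{h>m}|\theta_h|\to0$ by \eqref{eq:decay}. Both $E\sum_{h>H}|T^{-1/2}\sum_tD^*_{h,t}|$ and $E\sum_{h>H}|\mathbb G_h|$ are at most $\sum_{h>H}\sqrt{V_h^*}\le Ce^{-cH}$. Thus $\mathbb G\in\ell_1$, the expansion in (i) extends to all $h\ge0$, and finite-dimensional convergence implies convergence in $\ell_1$.

For (iii), combine \eqref{eq:s4} with \eqref{eq:s3} for $n=m$. This gives $\hat\Gamma_{hk}\to_p\Gamma^*_{hk}$ and $\hat\Gamma_{hh}^{1/2}\le Ce^{-ch}+O_m(\epsilon_T^c)$. Given the data, $\hat{\mathbb G}$ is centered Gaussian, and the mean of $\sum_{h>H}|\hat{\mathbb G}_h|$ is at most $Ce^{-cH}+o_p(1)$. The claim follows as in (ii).
\end{proof}

\section{Proofs of results in Section~\ref{sec:noprod}}\label{app:C}

We use the following maximal inequality (van der Vaart, 1998, Lemma 19.34). For an i.i.d.\ sample of size $n$ and a class of centered functions $F$ with $\|F\|_2<\varrho$ and $|F|\le\bar F$,
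\begin{equation}\label{eq:max}
E\sup_F|\sqrt nE_nF|\le C\int_0^\varrho\sqrt{H(u)}\,du+C\sqrt n\,E\bigl[\bar F\,\mathbf 1\{\bar F>\varrho\sqrt{n/H(\varrho)}\}\bigr],
\end{equation}
where $H(u)$ is the larger of one and the logarithm of the $L_2$ bracketing number at width $u$.

\begin{proof}[Proof of Theorem~\ref{t:bal}]
We show that, in each block,
\begin{equation}\label{eq:goal}
\hat C_h=-\mathcal B_h+O_m(T^{-1/2-c}).
\end{equation}
Lemma~\ref{l:bias} and Assumption~\ref{a:rate}(i) give $|\mathcal B_h|\le Cm\epsilon_T^2$. Hence \eqref{eq:withbias} and \eqref{eq:goal} imply \eqref{eq:s1} for the balanced scores, with a smaller $c$ in $\epsilon_T=T^{-c}$. Steps 2--5 then apply unchanged.

As before, treat the estimates as fixed. The windows $(\bz_{t-1},z_t,\ldots,z_{t+m})$ at the selected dates are separated by at least $m$ periods for large $T$. Their joint law is within $n\beta(m)\to0$ of that of an i.i.d.\ sample, so we may treat them as i.i.d.

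The squared differences of members of $\mathcal H_j$ have a square-integrable envelope and bracketing entropy at most $Cu^{-\gamma}$, so they form a Donsker class. Thus $\sup_w|E_nw^2-\|w\|_2^2|=O_p(n^{-1/2})=o_p(T^{-2/5})$. There are only two distinct classes. With probability tending to one, therefore, every error $\hat G_{h,j}-G_{h,j}$ belongs to $\mathcal W_j$, and every $w\in\mathcal W_j$ satisfies $\|w\|_2^2\le2T^{-2/5}$. By interpolation with the envelope, any difference satisfying this last bound has $\|w\|_{q_1}\le CT^{-c}$.

We bound the minimum of \eqref{eq:bal} by its value at $u_t=\chi_j(X_{j,t})$. At that point the first term is $O_m(\epsilon_T^2)$. The second involves the centered functions $F_w=R_{j,t}(w)-\chi_j(X_{j,t})w(X_{j,t})$, namely
\[
F_w=\begin{cases}w(\xi_t^\delta)-\{1+\alpha_0(\xi_t)\}w(\xi_t),&j=0,\\
\{\hat\omega_{j-1,t}-E(\hat\omega_{j-1,t}\mid\bz_t)\}w(\bz_t),&j\ge1.\end{cases}
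\]
The estimated weights are bounded in $L_{q_2}$ uniformly in $j$. By \eqref{eq:shift} and H\"older's inequality, $\|F_w\|_2\le C\|w\|_{q_1}$ and $|F_w|\le F_0\sup|w|/\Omega$ for a variable $F_0$ with $\|F_0\|_\nu\le C$. Since $F_w$ is linear in $w$, we have $H(u)\le Cu^{-\gamma}$ for $u\le1$.

Apply \eqref{eq:max} to the differences with $\|w\|_2^2\le2T^{-2/5}$, taking $\bar F=2F_0$ and $\varrho=T^{-c_1}$ for a small $c_1>0$. The right side is at most
\[
C\varrho^{1-\gamma/2}+Cn^{1-\nu/2}\varrho^{-2(\nu-1)},
\]
which is $O(T^{-c})$ if $c_1$ is small enough. The minimum of \eqref{eq:bal} is therefore $O_m(T^{-c})$, and so
\begin{equation}\label{eq:u}
E_nu_{j,t}^2=O_m(T^{-c}),\qquad\sup_{w\in\mathcal W_j}|E_n\{R_{j,t}(w)-u_{j,t}w(X_{j,t})\}|=O_m(T^{-1/2-c}).
\end{equation}

With $w=\hat G_{h,j}-G_{h,j}$, the $j$th summand of $\hat C_h$ is
\[
E_n[u_{j,t}\{Y_{h,j,t}-G_{h,j}(X_{j,t})\}]-E_n[u_{j,t}w(X_{j,t})].
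\]
For the first term, condition on the values of $\xi_t$ at all selected dates if $j=0$, and on the values of $(\bz_{t-1},z_t)$ if $j\ge1$. This fixes the weights $u_{j,t}$, and the residuals are independent with mean zero. By Assumption~\ref{a:class}(ii), the largest of their conditional variances is $O_m(T^{1/r})$ for every finite $r$. Taking $r$ large, \eqref{eq:u} and the conditional Chebyshev inequality show that the first term is $O_m(T^{-1/2-c})$.

By \eqref{eq:u}, $E_n[u_{j,t}w(X_{j,t})]=E_nR_{j,t}(w)+O_m(T^{-1/2-c})$. Since $\|R_{j,t}(w)\|_2\le C\epsilon_T$, this equals $ER_{j,t}(w)+O_m(T^{-1/2-c})$. Summing over $j$ and applying Lemma~\ref{l:bias} proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:prim}]
Assumption~\ref{a:class}(ii) holds because $y_t$ has all moments. It remains to construct the estimates. Select $n\asymp T/m$ windows, spaced as above, inside the training sample, and again treat them as i.i.d. In a class of exponent $\gamma$, fix an $n^{-1/(2+\gamma)}$-net whose log cardinality is at most $Cn^{\gamma/(2+\gamma)}$. To estimate a regression with response $Y$, minimize the sample mean of $w^2-2wY$ over the net. To estimate $\alpha_0$, minimize the sample mean of $w(\xi_t)^2-2\{w(\xi_t^\delta)-w(\xi_t)\}$, the loss of Chernozhukov et al.\ (2022). For $\omega_j$, the regressor is $\bz_{t+j-1}$ and the response is $\hat\alpha(\xi_t)$. We first analyze this last regression with the response $\alpha_0(\xi_t)$.

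In each problem, let $Q_w$ be the loss at $w$ minus the loss at the true function $w_0$, so that $EQ_w=\|w-w_0\|_2^2$. Fix $c_2>0$. Set $Q_w$ to zero whenever the response or the envelope at an evaluation point exceeds $T^{c_2}$. All moments are finite, so this changes the mean by $O(1/T)$ and, with probability tending to one, changes no sample value. After truncation, $|Q_w|\le CT^{2c_2}$ and $EQ_w^2\le CT^{2c_2}\|w-w_0\|_2^2$, where \eqref{eq:riesz} is used for the shifted term. Bernstein's inequality and a union bound give, with probability tending to one,
\[
\bigl|E_nQ_w-\|w-w_0\|_2^2\bigr|\le\tfrac12\|w-w_0\|_2^2+CT^{2c_2}n^{-2/(2+\gamma)}
\]
for all net points and all $O(m)$ problems. Comparing the minimizer with the net point nearest to $w_0$ bounds its $L_2$ error by $CT^{c_2}n^{-1/(2+\gamma)}$. For small $c_2$ this is $O(T^{-c})$, and it is $O(T^{-1/4-c})$ when $\gamma<2$.

The same inequality, applied to $Q_w=(w-\alpha_0)^2$, gives $E_n(\hat\alpha-\alpha_0)^2=O_p(T^{-c})$. By the Cauchy--Schwarz inequality, using the response $\hat\alpha$ changes the criteria for the $\omega_j$ by $O_p(T^{-c})$, uniformly over $j$ and the net. The $\hat\omega_j$ therefore also converge at a polynomial rate. Interpolation with the envelopes converts all these $L_2$ rates into polynomial rates in $L_{q_1}$ and $L_{q_2}$. The hypotheses of Theorem~\ref{t:bal} are satisfied.
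\end{proof}

\end{document}
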